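# Licensing Informers: Near-Perfect Norm Enforcement in Every Equilibrium of a Large Open Multi-Agent System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the members of a multi-agent system can be made to enforce a norm that each of them would rather break. In our model, every member of a fixed population submits one post per period. Identities are free, and a costly, secret inspection yields evidence of a violation. The mechanism is public, has no money, and must serve newcomers who simply obey the norm.

We first show that, with patient agents, every such mechanism that always blocks proven violations has a Nash equilibrium in which every post is a violation. We then give a token mechanism that rewards informers with temporary immunity. Let $\delta$ be the discount factor, and let the fraction of malicious agents be at most $\mu$, where $\mu$ is bounded away from 1. In a sufficiently large population, the discounted loss per post from violations, inspections and discarded posts is
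$$O\big((1-\delta)^{1/2}+(\mu^2(1-\delta))^{1/3}\big)$$
in *every* Nash equilibrium. This holds even if the rational agents form small coalitions, share identities and bribe one another. Finally, we show that this rate is optimal when a newcomer's loss is counted as well, even for a designer who can select the equilibrium and faces no coalitions or bribes.

## 1 Introduction

A multi-agent system (MAS) that cannot afford to check the actions of its members may ask them to check one another. In an open system it is hard to pay for this work, because an offender can escape a fine by changing identity. Alechina, Halpern, Kash and Logan [2016; 2018] showed that scrip can take the place of fines. For large populations of patient agents, their mechanism has an approximate equilibrium in which deliberate violations are as rare as the designer wishes.

The designer would like to know more than this. If breaking the norm is profitable, all the agents prefer an arrangement in which everyone breaks it and nobody reports. An ordinary reward for reporting may not upset this arrangement, since the others can retaliate by monitoring the informer. Thus a good equilibrium, even one that resists deviations by coalitions, does not show that the norm will be enforced. Alechina et al. [2016] assume that the agents play an equilibrium with monitoring. They also leave open whether enforcement survives malicious agents. Moreover, their mechanism inspects a constant fraction of all posts, however patient the agents are.

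In this paper, we determine what can be guaranteed when the designer cannot choose the equilibrium. We use a synchronous version of their strategic setting in which anyone may inspect any post. We consider mechanisms that keep no secrets and that publish almost all the posts of a newcomer who obeys the norm and does no monitoring. Write $T=1/(1-\delta)$. We prove three results.

1. **Immunity is necessary.** There is a Nash equilibrium in which every post violates the norm, unless the mechanism will, in some circumstances, publish almost all of an agent's proven violations (Theorem 1).

2. **Immunity is sufficient.** There is a mechanism whose discounted loss per post is $O(T^{-1/2}+(\mu^2/T)^{1/3})$ in every Nash equilibrium (Theorem 2). Rational agents may communicate, share identities, make side payments, and act in coalitions of size up to $m$, provided that there are at least $mT^2$ agents. The malicious agents may be a large majority and may behave arbitrarily, but take no part in side payments.

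3. **The rate is optimal.** For every mechanism in the class, the malicious agents can make the loss, plus the loss that a newcomer risks, at least this large up to a constant. This holds in every equilibrium without coalitions or side payments (Theorem 3).

So protection against all bad equilibria costs only a constant factor. A malicious fraction of up to $T^{-1/4}$ does not change the optimal rate, while a constant fraction changes its exponent from $1/2$ to $1/3$.

## 2 Incentivising Informers

We use the scenario of Alechina et al., in which agents post content and a norm divides posts into *good* and *bad*. The game has the following parameters:

- $n$ agents, who act in periods $t=0,1,\dots$;
- utility to the author of a post: $1$ if it is good and published, $\kappa=1+g>1$ if it is bad and published, and $0$ if it is discarded;
- cost of inspecting a post: $\alpha>0$;
- discount factor: $\delta=1-1/T$, where $T\ge2$.

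A period corresponds to $n$ rounds of their game. There is a public log, and each period has five steps.

1. *Submission.* Each agent submits one post, good or bad, signed with an identity. Agents can create identities freely and can let others use them. The log lists the posts in random order, and does not show their quality.
2. *Inspection.* Each agent may inspect posts in the log, one after another. Nobody else observes this. An inspection reveals the quality of the post and, if it is bad, yields evidence that anyone can check at no cost. The author of a bad post has this evidence for free. There is no evidence that a post is good.
3. *Reporting.* The agents simultaneously add one signed report each to the log. A report is a possibly empty set of pieces of evidence.
4. *Publication.* The mechanism publishes some of the current posts and discards the rest.
5. *Side payments.* Rational agents may voluntarily transfer bounded amounts of utility to one another.

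Between steps, agents can exchange private messages, including evidence and the keys to identities. We write $u_i^t$ for agent $i$'s utility in period $t$, net of inspection costs and excluding side payments.

A *mechanism* is a randomised rule for step 4 that depends only on the log. It may make announcements, let posts and reports carry messages, and issue fresh identities that only the sender of a given report controls. All its decisions are logged. It cannot inspect posts or transfer utility.

At most $\mu n$ agents are *malicious*, where $\mu\le\bar\mu$ for a fixed $\bar\mu<1$. They follow an arbitrary joint strategy. The other $\gamma n$ agents are *rational*, and are partitioned into coalitions of size at most $m$. A coalition acts as one player and maximises its members' total expected discounted utility, including side payments. An *equilibrium* is a strategy profile in which each coalition plays a best response to everyone else, including the malicious agents.

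We assume that every move has finitely many options. Equilibria then exist for every strategy of the malicious agents, by the usual argument of taking a limit of equilibria of finite truncations of the game (cf. Fudenberg and Levine [1983]).

To measure performance, let

- $v_t$ be the number of bad posts published in period $t$, by anyone, divided by $n$;
- $w_t$ be the number of rational agents' posts discarded in period $t$, plus $\alpha$ times the number of their inspections, all divided by $n$;
- $\ell_t=v_t+w_t$ be the *loss* in period $t$.

If each published violation costs the MAS a fixed amount greater than $g$, then $\ell_t$ is within constant factors of the shortfall in social welfare per agent. For a nonnegative process $x$, write
$$\|x\|_t=(1-\delta)\sum_{s\ge t}\delta^{s-t}\,\mathbb E x_s .$$

Finally, we say what it means for a system to be open. A strategy starting in period $t$ is *obedient* if:

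- it submits only good posts, under unshared identities created from period $t$ on;
- it makes no inspections or payments, and sends no evidence or private messages;
- it depends only on the log and on its own moves from period $t$ on.

A mechanism is *$\eta$-open* if, for every $t$, there is an obedient strategy such that, after any history and whatever the others do,
$$(1-\delta)\sum_{s\ge t}\delta^{s-t}\Pr(\text{its post in period }s\text{ is discarded})\le\eta .$$
This guarantee protects newcomers, but it is equally available to an offender who takes a new identity.

### 2.1 Cartels

It seems natural to discard every post that has been proved bad. We show that no nearly costless open mechanism with this property can rule out universal violation by patient agents.

Define the *impunity* $\theta$ of a mechanism as the supremum of
$$(1-\delta)\sum_{s\ge t}\delta^{s-t}\Pr(\text{agent }i\text{ has a bad post published in period }s).$$
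The supremum is over agents $i$, periods $t$, histories before $t$, and continuations in which every bad post is reported in the period of its submission. A mechanism that always blocks proven violations has $\theta=0$.

**Theorem 1:** *Suppose that there are at least two coalitions (possibly single agents) and no malicious agents. If an $\eta$-open mechanism has impunity $\theta\le1-\zeta$, where*
$$\zeta=\frac{\kappa}{g}\Big(\eta+\frac1{T-1}\Big),$$
*then it has an equilibrium in which every post is bad, no post is inspected, and $\|v\|_t\ge1-\eta$ for all $t$.*

**Proof:** Consider the restricted game in which all posts are bad, and there are no inspections, evidence, payments or messages between coalitions. The players still choose identities and public messages. Let $\sigma$ be an equilibrium of this game.

In the restricted game, the log does not depend on the quality of posts. So an agent who switches in period $t$ to the obedient strategy, but with bad posts, obtains at least $\kappa(1-\eta)T$, discounted to $t$. Every coalition can make this switch. Hence $\sigma$ has $\|v\|_t\ge1-\eta$.

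In the full game, let the players follow $\sigma$, ignoring private messages and payments, until evidence appears in the log. From the next period on, they inspect all current posts and report all bad ones. They never make payments.

Let $\tau$ be a deviation by one coalition, and let $s$ be the first period, if any, in which it files evidence. Define a restricted strategy $\tau'$ as follows. It simulates $\tau$, answering "bad" whenever $\tau$ inspects an outsider's post. It actually submits only bad posts, and omits all inspections, private messages and payments. In period $s$ it files no evidence. From period $s+1$, each member uses the obedient strategy with bad posts.

Before period $s$ the two strategies produce the same log, and $\tau'$ earns at least as much as $\tau$. From period $s$ on, per member and discounted to $s$, the expected utility of $\tau$ is at most
$$\kappa+(T-1)(1+g\theta),$$
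while that of $\tau'$ is at least $(T-1)\kappa(1-\eta)$. The condition $\theta\le1-\zeta$ says that the second quantity is at least the first. So $\tau$ is no better than $\tau'$, which is no better than following $\sigma$. ∎

In this equilibrium, every coalition does better than it would under perfect and costless compliance.

The theorem also shows how much immunity is needed to avoid it. If no agent can ever have more than $N$ proven violations published, then $\theta\le1-\delta^N$. So, when $\zeta<1$, ruling out the cartel requires $N>(T-1)\ln(1/\zeta)$. If $\eta$ is polynomially small in $T$, this is $\Omega(T\ln T)$.

### 2.2 Licences

We now describe a mechanism that grants immunity for about $T\ln T$ periods at a time. Let
$$\rho(T,\mu)=T^{-1/2}+(\mu^2/T)^{1/3}.$$
The mechanism uses a small constant $a\in(0,1]$, fixed in the proof, and a parameter $\Lambda$, which is either $1$ or $\ln T$. Put $\epsilon=\rho(T/\Lambda,\mu)/a$, and assume that $T\ge3$ is large enough that $\epsilon\le1$. Define
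$$p_0=1,\qquad p_1=\frac{\epsilon}{\max(\mu,\epsilon)},\qquad p_2=\epsilon,$$
$$H=\lceil T\rceil,\qquad F=\lceil\epsilon T\rceil,\qquad L=\lceil T\ln T\rceil,\qquad K_k=\lceil ap_kT\rceil\quad(k=1,2).$$
Note that $p_0\ge p_1\ge p_2$. The rules are as follows.

- **Ranks.** An ordinary identity starts with no tokens. Unless cancelled, it is valid for $H$ periods, starting with the one in which it first signs a post. It has rank 0 while it has fewer than $F$ tokens, then rank 1 while it has fewer than $2F$, and rank 2 thereafter. A post takes the rank that its identity has at submission.

- **Void posts.** A post is void if its identity is invalid or signs another post in the same period. Void posts have no rank and are discarded.

- **Convictions.** Reports are processed in a uniformly random order. For each report and each $k\in\{1,2\}$, take the current rank-$k$ posts that the report proves bad and that are not yet convicted. In log order, form as many disjoint groups of $K_k$ of these posts as possible. The posts in these groups are *convicted*, and their identities are cancelled.

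- **Licences.** For each group, the sender of the report receives a *licence*. This is a fresh identity, without a rank, that is valid for the next $L$ periods. Its non-void posts are always published, whatever is reported about them.

- **Lottery.** After the reports, a public number $\xi_t$ is drawn uniformly from $(0,1]$. A post of rank $k$ is published if and only if it was not reported and $\xi_t>p_k$. If $\xi_t\le p_k$, its identity receives a token. (Only the comparisons of $\xi_t$ with $p_1$ and $p_2$ are logged.)

The lottery ensures that even a perfect cartel loses some posts, so that its members have something to gain by informing. A licence puts that gain beyond the reach of retaliation. Tokens make it expensive to obtain licences by convicting one's own identities, since each token costs a discarded post. Malicious agents do not mind this expense, so rank 1 makes evidence against young identities count for less.

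**Theorem 2:** *Fix $\kappa>1$, $\alpha>0$ and $\bar\mu<1$. There are constants $a$ and $T_0$ such that the following holds for all $T\ge T_0$, $\mu\le\bar\mu$, $m\ge1$ and $n\ge mT^2$. The mechanism above is $8\epsilon$-open, and:*

*(a) if $\Lambda=1$, every equilibrium satisfies*
$$\|\ell\|_0\le(8+\kappa)\epsilon=O(\rho(T,\mu));$$

*(b) if $\Lambda=\ln T$, every equilibrium satisfies*
$$\sup_t\|\ell\|_t\le(8+\kappa)\epsilon=O(\rho(T/\ln T,\mu)).$$

The proof is in Section 5. The loss includes the violations of licence holders and of malicious agents. Part (b) shows that, at the price of a logarithmic factor, the guarantee holds from every period onwards.

The main difficulty is that an equilibrium may coordinate violations through private messages, and may bribe whoever is best placed to inform. We therefore consider deviations triggered by a secret random sample of posts. The trigger has the same probability for every coalition, so bribes cancel when the incentive constraints are added up. A sample of one post controls sparse violation, where a licence is valuable but evidence is hard to find. A sample of two controls widespread violation, where evidence is cheap but a licence adds little.

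### 2.3 Optimal Social Welfare

No open mechanism does better than Theorem 2(a) by more than a constant factor, even if its designer can choose the equilibrium.

**Theorem 3:** *Fix $\kappa>1$, $\alpha>0$ and $\bar\mu<1$. There is a constant $c_0>0$ such that the following holds whenever $T\ge2$, $\mu\le\bar\mu$ and $\mu n$ is an integer. For every $\eta$-open mechanism, there is a strategy for $\mu n$ malicious agents such that every equilibrium with $m=1$ in which no side payments are made satisfies*
$$\eta+\|\ell\|_0\ge c_0\,\rho(T,\mu).$$

Such equilibria exist, since an equilibrium of the game without payments remains one when payments are possible but ignored. Thus, for $n\ge mT^2$, the best guarantee on $\eta+\|\ell\|_0$ is $\Theta(\rho(T,\mu))$.

The proof is in Section 5, but the intuition is simple. Suppose that both $\eta$ and the loss are about $\Delta$. Then a new identity costs about $\Delta T$ posts, and there are $O(\Delta)$ inspections per post. Deterring rational agents therefore requires $\Delta^2T=\Omega(1)$. Malicious agents cannot be deterred. Even if all inspections are aimed at them, each of their identities can commit about $\mu/\Delta$ violations before it is caught. This produces a violation rate of about $\mu^2/(\Delta^2T)$, which must be $O(\Delta)$.

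### 2.4 The Role of the Normative Organisation

The mechanism needs a public log, signatures, simultaneous reports and fair public coins. It does not need to know $n$, $m$, or who is behind an identity. It has no secret state, so every agent can compute the balances, convictions and publication decisions from the log. Alechina et al. [2016] discuss how bookkeeping and random choices can be distributed. We take this infrastructure as given, and our theorems do not cover attacks on it.

### 2.5 Robustness

Theorem 2 covers all Nash equilibria, and hence all refinements. It covers agents who report themselves, sell evidence, or build up identities for others. A coalition with more than $m$ members can be counted among the malicious agents, provided that it exchanges no payments with outsiders.

The results have three limitations. First, the number of submissions is fixed: extra identities do not give an agent extra opportunities to post. Submissions are the scarce resource on which resistance to sybils rests (cf. Douceur [2002]). We model openness by free identities and a guarantee to newcomers, and do not model turnover of the agents themselves.

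Second, Theorems 1 and 3 assume that monitoring is voluntary. They do not cover mechanisms that make inspection work a condition of posting.

Third, Theorem 1 concerns Nash equilibrium. We do not claim that the cartel's threat is sequentially rational.

## 3 Related Work

The closest work is that of Alechina et al. [2016; 2018], who adapt the scrip systems of Friedman et al. [2006] to norm monitoring. We take from them the scenario, the utilities, the assumption of checkable evidence, and the requirement that there be no fines or subsidies. They construct a good approximate equilibrium and discuss its resilience in the sense of Abraham et al. [2006]. In later work [2017], they use peer prediction to handle norms that are matters of judgement, with robustness to collusion among monitors. Our results concern all equilibria, and give the optimal dependence on patience and on the malicious fraction.

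Breaking cartels by favouring informers is an idea from the study of leniency programmes [Motta and Polo, 2003; Spagnolo, 2004; Aubert et al., 2006]. In particular, Spagnolo finances an informer's reward from the other offenders' fines, which limits the gain from staging an offence. Our exchange of many convictions for one licence follows this principle. That literature has an authority that can levy fines on identified firms. Here the only available reward is future publication, and informers must pay to discover violations.

Making new identities pay dues is due to Friedman and Resnick [2001]. Bounding the loss in all equilibria by summing deviation inequalities is standard in work on the price of anarchy [Roughgarden, 2015]. Moscibroda et al. [2006] study how malicious players affect the welfare of selfish ones.

Another strand of work asks why a monitor should work if violations are rare. Rahman [2012] tests monitors by secretly requesting deviations. In blockchains, the problem is known as the verifier's dilemma [Luu et al., 2015]. Teutsch and Reitwießner [2019] address it with planted errors, and Zhao et al. [2024] with peer prediction that tolerates malicious verifiers. These approaches use payments. Levine and Modica [2016] study how groups sustain discipline by costly peer punishment. For AI agents, Ye and Steinhardt [2026] study enforcement by peer reports and removal, including misuse of the reports.

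## 4 Conclusion

In a large population of patient agents with checkable evidence and a fixed rate of submission, a norm can be enforced almost perfectly in every equilibrium, without money or trusted monitors. Among public, open mechanisms, the optimal cost is of order $(1-\delta)^{1/2}+(\mu^2(1-\delta))^{1/3}$. Any such mechanism that achieves this in every Nash equilibrium must sometimes let an agent break the norm openly.

We do not know whether immunity remains necessary when threats must be credible, whether compulsory monitoring improves the exponent $1/3$, or whether the logarithm in Theorem 2(b) can be removed.

## 5 Appendix: Proofs of Theorems 2 and 3

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\kappa$, $\alpha$ and $\bar\mu$. In particular, $C$ does not depend on $a$. We use throughout that $\gamma\ge1-\bar\mu$ and that $1/8\le\delta^H\le1/e$, where $H=\lceil T\rceil$.

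### 5.1 Proof of Theorem 2

We first check openness. Let an obedient agent take a fresh identity every $H$ periods. Its posts are never void or reported. Each identity loses at most $2F$ posts at ranks 0 and 1, and each post is lost at rank 2 with probability at most $\epsilon$. Since $\epsilon T\ge1$, we have $F\le2\epsilon T$. So the discounted fraction discarded is at most
$$\epsilon+\frac{2F}{T(1-\delta^H)}\le8\epsilon .$$

The choice of parameters also gives, for $k=1,2$,
$$\frac{\Lambda}{\epsilon^2T}\le a^2,\qquad \frac{\Lambda\mu^2}{\epsilon^2T}\le a^3\epsilon,\qquad p_k\mu\le\epsilon,\qquad ap_kT\le K_k\le2ap_kT. \tag{1}$$
The last inequality uses $ap_kT\ge a\epsilon T\ge1$.

We prove both parts together. Let $\|x\|$ mean $\|x\|_0$ in part (a) and $\sup_t\|x\|_t$ in part (b). In both cases it is monotone and subadditive, and depends only on the expectations $\mathbb Ex_t$. Setting $x_t=0$ for $t<0$, we have
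$$\|(x_{t+i})_t\|\le8\|x\|\quad(0\le i\le H),\qquad\quad \sum_{i=1}^L\|(x_{t-i})_t\|\le2\Lambda T\|x\|. \tag{2}$$
The first bound follows from $\|x\|_{t+i}\le\delta^{-i}\|x\|_t$. In the second, the $i$th term equals $\delta^i\|x\|$ in part (a), and is at most $\|x\|$ in part (b).

Fix an equilibrium. We use the following counts for period $t$, each divided by $n$:

- $\nu_{k,t}$ counts the posts of rank $k$;
- $b_{k,t}$ counts the bad posts of rank $k$;
- $c_{k,t}$ counts the convicted posts of rank $k$;
- $\lambda_t$ counts the non-void posts signed with licences.

All of these lie in $[0,1]$, and $v_t\le\lambda_t+b_{1,t}+b_{2,t}$. Put $W=\|w\|+\epsilon$.

The first lemma says that rational agents tolerate waste only to the extent that violations pay for it.

**Lemma 1:** $\|w\|\le8\epsilon+g\|v\|$.

**Proof:** Each coalition can switch all its members to obedient play in period $t$. So its expected equilibrium payoff from $t$ on, discounted to $t$, is at least $(1-8\epsilon)T$ per member. Side payments cancel when we sum over coalitions. The total utility of the rational agents in period $s$ is at most $n(\gamma-w_s+gv_s)$. Hence
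$$\gamma-\|w\|_t+g\|v\|_t\ge\gamma(1-8\epsilon)$$
for every $t$. ∎

Next we bound the supply of convictions and licences. Let $Q=\|c_1\|/p_1+\|c_2\|/p_2$.

**Lemma 2:** *We have $p_k\|\nu_k\|\le W$ for $k=1,2$. Moreover, $Q\le24a^2W/\Lambda$ and $\|\lambda\|\le48aW$.*

**Proof:** The lottery is independent of the submissions, and discards all rank-$k$ posts with probability $p_k$. At most $\mu n$ of these posts belong to malicious agents. So
$$p_k\,\mathbb E\nu_{k,t}\le\mathbb Ew_t+p_k\mu\qquad(k=0,1,2). \tag{3}$$
Together with (1), this gives the first claim.

Let $nd_{k,t}$ be the number of tokens issued for rank-$k$ posts in period $t$. Then $\mathbb Ed_{k,t}\le p_k\mathbb E\nu_{k,t}$. An identity is convicted at most once. If this happens at rank $k$, it received $F$ tokens at rank $k-1$ during the preceding $H$ periods. Hence, in every play and for every $s$,
$$F\sum_{t\ge s}\delta^tc_{k,t}\le\sum_{t\ge\max(0,s-H)}\delta^td_{k-1,t}.$$
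It follows that $\|c_k\|\le8\|d_{k-1}\|/F$. By (3),
$$\|c_1\|\le\frac{8(\|w\|+\mu)}{\epsilon T},\qquad \|c_2\|\le\frac{8W}{\epsilon T}.$$
Using (1), we get
$$Q\le\frac{8\big((\|w\|+\mu)\max(\mu,\epsilon)+W\big)}{\epsilon^2T}\le\frac{8(2W+\mu^2)}{\epsilon^2T}\le\frac{24a^2W}{\Lambda}.$$

Finally, a licence signs at most one non-void post per period, so
$$\lambda_t\le\sum_{i=1}^L\sum_{k=1}^2\frac{c_{k,t-i}}{K_k}.$$
By (1) and (2), $\|\lambda\|\le2\Lambda Q/a\le48aW$. ∎

Now define
$$D_s=\frac1n\sum_{i\text{ rational}}(\kappa-u_i^s),\qquad G_t=\sum_{s>t}\delta^{s-t}D_s .$$
Both are nonnegative. The quantity $G_t$ measures how far the rational agents fall short, after period $t$, of violating with complete impunity. The key step is to show that this shortfall cannot be large when violations are easy to find.

**Lemma 3:** *For all $t$ and all $j,k\in\{1,2\}$,*
$$\mathbb E\big[b_{k,t}^{\,j}G_t\big]\lesssim1+K_k\,\mathbb E\big[b_{k,t}^{\,j-1}\nu_{k,t}\big]+T\,\mathbb Ec_{k,t},$$
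*where $b_{k,t}^{\,0}=1$.*

**Proof:** Abbreviate $b_{k,t},\nu_{k,t},c_{k,t}$ to $b,\nu,c$. Let $P$ be a coalition with $h$ members, and put $R=2hK_k$.

Consider the following deviation. The coalition follows its equilibrium strategy through the inspection step of period $t$. It then draws $j$ of the $n$ current posts, uniformly and independently, and inspects them. Let $Z$ be the event that all of them are bad and have rank $k$. If $Z$ does not occur, $P$ ignores what it has learned and follows its equilibrium strategy for ever. If $Z$ occurs, it proceeds as follows.

- It inspects the current rank-$k$ posts in a fresh random order, until it has found $R$ bad ones or none remain.
- It adds this evidence to one member's report. In all other respects, it behaves as in equilibrium up to and including the reporting step.
- After that it makes no payments or inspections, and shares no licences.
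- If it obtains at least $h$ licences, each member submits bad posts under a separate licence for $L$ periods. Otherwise we say that the attempt *fails*.

Couple the deviation with the equilibrium play, using independent randomness for the extra draws. Condition on the entire equilibrium play, including the order in which the agents' reports are processed. Then $Z$ has probability $b^j$, which is the same for every coalition.

*Cost of the search.* Suppose that $b>0$. If $nb\ge R$, the expected length of the search is $R(n\nu+1)/(nb+1)\le R\nu/b$. If $nb<R$, its length is $n\nu\le R\nu/b$. So the expected number of extra inspections is at most
$$2+Rb^{j-1}\nu .$$
This bound also holds when $b=0$.

*Probability of failure.* The reports processed before the enlarged one are unchanged. The posts that they convict are therefore among the $nc$ rank-$k$ posts convicted in the equilibrium play.

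If $nb\ge R$, the search yields a uniformly random set of $R$ bad posts of rank $k$. The attempt succeeds if at most $R/2$ of them are among those $nc$ posts. By Markov's inequality, it fails with probability at most $2c/b$. If $nb<R$, then $Z$ itself has probability at most $R/n$. Since $R\le4mT$ and $n\ge mT^2$, in either case
$$\Pr(Z\text{ and failure})\le\frac Rn+2c\le\frac4T+2c .$$

*Gain.* In the equilibrium play, let
$$G^P=\sum_{s>t}\delta^{s-t}\sum_{i\in P}(\kappa-u_i^s),$$
and let $\Pi^P$ be the net side payments received by $P$ from period $t$ on, discounted to $t$. Excluding payments, the equilibrium utility of $P$ after period $t$, discounted to $t$, is $h\kappa\delta T-G^P$.

On $Z$, the deviation loses at most $h\kappa$ from posts in period $t$, and its later utilities are nonnegative. If the attempt succeeds, these later utilities are worth at least
$$h\kappa\delta T(1-\delta^L)\ge h\kappa\delta T-h\kappa,$$
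because $\delta^L\le1/T$. So on $Z$, apart from the extra inspections, the gain is at least
$$G^P-\Pi^P-2h\kappa-h\kappa T\,\mathbf 1_{\text{failure}} .$$

The expected gain cannot be positive. Therefore
$$\mathbb E\big[b^j(G^P-\Pi^P)\big]\le6h\kappa+2h\kappa T\,\mathbb Ec+2\alpha+2\alpha hK_k\,\mathbb E\big[b^{j-1}\nu\big].$$
In every play, $\sum_P\Pi^P=0$ and $\sum_PG^P=nG_t$. Summing over coalitions and dividing by $n$ proves the lemma. ∎

The last lemma uses the lottery to bound the shortfall from below. Define the processes
$$z_2=\lambda,\qquad z_1=\lambda+b_2,\qquad z_0=\lambda+b_1+b_2 .$$
Products and powers of processes are taken period by period.

**Lemma 4:** *Let $Y_t\in[0,1]$ be determined by the play up to period $t$. For $k\in\{0,1,2\}$,*
$$\|Y\|\lesssim\frac{\|YG\|}{p_kT}+\|z_k^2\| .$$

**Proof:** A rational agent with no published bad post in period $s$ has $u_i^s\le1$. So $D_s\ge g(\gamma-v_s)^+$.

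If $\xi_s\le p_k$, all posts of rank at most $k$ are discarded, and so $v_s\le z_{k,s}$. For $s>t$, the lottery $\xi_s$ is independent of $(Y_t,z_{k,s})$. Hence
$$\mathbb E[Y_tG_t]\ge\frac{gp_k}{8}\sum_{s=t+1}^{t+H}\mathbb E\big[Y_t(\gamma-z_{k,s})^+\big].$$
The inequality $z\le\gamma/2+z^2/(2\gamma)$ gives $Y_t(\gamma-z)^+\ge\gamma Y_t/2-z^2/(2\gamma)$. Rearranging,
$$\mathbb EY_t\le\frac{16}{g\gamma p_kH}\,\mathbb E[Y_tG_t]+\frac1{\gamma^2H}\sum_{i=1}^H\mathbb Ez_{k,t+i}^2 .$$
Now apply (2). ∎

We can now finish the proof. Put $X=\|b_1\|+\|b_2\|+\|\lambda\|$, so that $\|v\|\le X\le3$. By (1), $1/(\epsilon T)\le a^2\epsilon\le aW$. For $k=1,2$, Lemmas 2 and 3 give
$$\frac{\|b_kG\|}{T}\lesssim\frac1T+ap_k\|\nu_k\|+Q\lesssim aW, \tag{4}$$
$$\frac{\|b_k^2G\|}{p_kT}\lesssim\frac1{\epsilon T}+a\|b_k\|+Q\lesssim a(W+X). \tag{5}$$
Also, $\|\lambda^2\|\le\|\lambda\|\lesssim aW$. We apply Lemma 4 in three stages.

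1. Take $k=2$ and $Y=b_2^2$. By (5), $\|b_2^2\|\lesssim a(W+X)$.
2. Take $k=1$ and $Y=b_1^2$. Since $z_1^2\le2(\lambda^2+b_2^2)$, (5) and the first stage give $\|b_1^2\|\lesssim a(W+X)$.
3. Take $k=0$, with $Y=b_1$ and then $Y=b_2$. Since $z_0^2\le3(\lambda^2+b_1^2+b_2^2)$, (4) and the first two stages give $\|b_1\|+\|b_2\|\lesssim a(W+X)$.

Thus $X\lesssim a(W+X)$. By Lemma 1, $W\le9\epsilon+gX$. So
$$X\le C_0\,a(\epsilon+X)$$
for a constant $C_0\ge1$ that depends only on $\kappa$, $\alpha$ and $\bar\mu$.

Choose $a=1/(2C_0)$. Then choose $T_0\ge3$ so that $\epsilon\le1$ for all $T\ge T_0$, all $\mu\le\bar\mu$ and both values of $\Lambda$. We obtain $X\le\epsilon$. By Lemma 1 again,
$$\|\ell\|\le\|v\|+\|w\|\le(9+g)\epsilon=(8+\kappa)\epsilon .$$
This proves Theorem 2. ∎

### 5.2 Proof of Theorem 3

Fix an $\eta$-open mechanism. Put $\Delta=\eta+\|\ell\|_0$ and $r=(\mu^2/T)^{1/3}$. Since $\delta^H\ge1/8$,
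$$\|\ell\|_t\le8\Delta\quad(t\le H),\qquad\quad\sum_{s<2H}\mathbb E\ell_s\le64T\Delta. \tag{6}$$

We first specify the malicious strategy. If $r\le T^{-1/2}$, the malicious agents are obedient.

Otherwise $\mu^4>1/T$, which implies $r<\mu$. Put $M=\lceil rT\rceil$ and $\pi=r/\mu$. Then $M\le H$, $M\le2rT$ and $\pi^2M\le2$. Divide time into blocks of $M$ periods. Each malicious agent restarts the obedient strategy at the beginning of every block, but makes each post bad with probability $\pi$, independently.

In both cases, malicious agents never inspect, so every inspection is counted in the loss. Fix an equilibrium as in the theorem. It suffices to show that $T^{-1/2}\lesssim\Delta$ in both cases, and that $r\lesssim\Delta$ in the second.

**Rational agents force $T^{-1/2}\lesssim\Delta$.** Let $A=\lceil\sqrt T\rceil\le H$ and $S=\sum_{s<A}\delta^s$. Then $A/8\le S\le A$ and $\delta^AT=T-S$. Fix $t<H$, and call the periods $t,\dots,t+A-1$ the *window*.

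Let rational agent $i$ deviate as follows. In the window it simulates its equilibrium strategy, but actually makes all its posts bad, and makes no inspections or payments. If the simulation calls for an inspection, it continues arbitrarily subject to these restrictions. After the window it is obedient.

Let $E_i$ be the event that, during the window of the equilibrium play, $i$ makes no inspection and none of its posts from the window is inspected. On $E_i$, the deviation leaves the log unchanged throughout the window.

Let $U_i$ and $V_i$ be the expected numbers of $i$'s discarded posts and published bad posts in equilibrium, from period $t$ on and discounted to $t$. The equilibrium gives $i$ at most $T+gV_i$ from period $t$ on. The deviation gives it at least
$$\kappa S-\kappa U_i-\kappa S\Pr(E_i^c)+(T-S)-\eta T .$$
Hence
$$gS\le\eta T+\kappa(U_i+V_i)+\kappa S\Pr(E_i^c).$$

Each inspection spoils $E_i$ for at most two agents. Summing over the rational agents and dividing by $n$, we get
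$$\gamma gS\le\eta T+\kappa T\|\ell\|_t+\frac{2\kappa S}{\alpha}\sum_{s=t}^{t+A-1}\mathbb E\ell_s .$$
Average this over $t=0,\dots,H-1$. Each period lies in at most $A$ windows, so (6) gives $A\lesssim(T+A^2)\Delta$. Therefore $T^{-1/2}\lesssim\Delta$.

**Malicious agents force $r\lesssim\Delta$.** Suppose that $r>T^{-1/2}$. Fix a malicious agent and a block. Call one of its posts in this block *marked* if its coin says that the post should be bad.

Compare the true play with a *reference play* in which these $M$ posts are all good, and all other randomness is the same. The reference play is independent of the marks. Within the block, the two plays agree, apart from the quality of the marked posts, until a marked post is inspected.

In the reference play, let $U$ be the number of these posts that are discarded, and let $N$ be the number that are inspected during the block. Openness gives $\mathbb EU\le8\eta T$. Condition on the reference play, and put
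$$J=\sum_{l=0}^{N-1}(1-\pi)^l,\qquad y=(1-\pi)^N=1-\pi J .$$
Note that $yN\le J$.

Order the $N$ posts by the time of their first inspection. Each is also inspected in the true play if all the earlier ones are unmarked. So the true play has, in expectation, at least $J$ inspections of these posts during the block.

With probability $y$, none of the $N$ posts is marked. In that case the two plays have the same log throughout the block. At least $M-U-N$ posts are then published without inspection, and each is marked with probability $\pi$. So the expected number of this agent's bad posts published in the block is at least
$$y\pi(M-U-N)\ge\pi M-\pi U-(\pi^2M+\pi)J\ge\pi M-\pi U-3J .$$

Take expectations, and sum over the $\mu n$ malicious agents and the first $q=\lceil H/M\rceil$ blocks. These blocks cover $qM$ periods, where $T\le qM\le2H$. No inspection or violation is counted twice. Dividing by $n$ and using $\mu\pi=r$, we get
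$$rqM\le8rq\eta T+\Big(1+\frac3\alpha\Big)\sum_{s<2H}\mathbb E\ell_s .$$
Divide by $qM$, and use $M\ge rT$ and (6). This gives
$$r\le8\eta+64\Big(1+\frac3\alpha\Big)\Delta\lesssim\Delta,$$
which proves Theorem 3. ∎
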